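# On the Realizable Risk of Stochastic Mirror Descent for Self-Bounding Losses: a Counterexample and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the realizable generalization bound of Nguyen, Ene and Nguyen (2023) for stochastic mirror descent can be improved. With $T$ samples and $L=\log\frac1\delta$, that bound has order $L^{3/2}/T$. We show that it is false for the squared loss and nearly tight for the logistic loss.

Consider bounded IID data and a comparator with Euclidean norm at most $B$, bounded loss, and risk at most $B^2/T$. Let the loss be convex, self-bounding and nontrivial, with infimum zero, and let $G(r)$ be its largest value on $[-r,r]$. For $B$ above an explicit threshold and $B^3\lesssim L\le T$, the worst-case risk of constant-step SGD is $\Theta(L/T)\cdot G(\Theta(\sqrt{L/\log L}))$. The lower bound extends to every proper learner whose median risk is $O(B^2/T)$ for all $B$. For losses that attain zero, an $O(B^2L^{3/2}/T)$ guarantee for all $B$ and $\delta$ is possible exactly when $G(r)=O(r\sqrt{\log r})$. If $G$ is also doubling, we characterize up to constants all dimension-free guarantees of proper learners in the nontrivial parameter range.

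## 1 Introduction

Stochastic mirror descent (SMD) needs very little information to learn a linear predictor from nearly realizable data. With a constant step size and no projection, its expected risk is $O(B^2/T)$ whenever some predictor of norm $B$ has risk $B^2/T$ [12]. The algorithm is told neither $B$ nor a confidence level. It is natural to ask how reliable a single run is.

Write $L=\log\frac1\delta$. For a comparator of constant norm and bounded loss, Telgarsky [13] states a bound of $O((L+\log T)/T)$ with probability $1-\delta$. Nguyen, Ene and Nguyen [10, Theorem 3] remove the $\log T$ and state $O(L^{3/2}/T)$. Together, these suggest that the right answer is $L/T$.

In this paper, we show that neither statement holds in general, and that the right answer depends on the growth function $G$ of the loss. Our results concern bounded IID data, convex self-bounding losses, and comparators with bounded loss. The lower bounds are Euclidean and assume a nontrivial loss with infimum zero. They apply to *proper* learners, which output a linear predictor.

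− We give a one-dimensional least squares instance that contradicts both statements. We also prove a corrected bound for every norm and mirror map (Section 3).

− We show that the corrected bound for SGD is optimal among proper learners with median risk $O(B^2/T)$ for all $B$ (Section 4). In dimension at least three and for $B^3\lesssim L\le T$, the optimal rate is
$$\frac{L^2}{T\log L}\ \text{ for the squared loss},\qquad \frac{L^{3/2}}{T\sqrt{\log L}}\ \text{ for the Huber and logistic losses}.$$
Here $B\ge3$, or $B\ge3\log T$ for the logistic loss. Thus, for the last two losses, the rate of [10] can be improved by exactly $\sqrt{\log\log(1/\delta)}$.

− For losses that attain zero and have doubling growth, we find all dimension-free trade-offs between norm, noise and confidence in the nontrivial parameter range (Section 5). For example, if $G(r)\asymp r^q$, one learner can guarantee $O(B^\alpha L^\gamma/T)$ for all $B$ and $\delta$ if and only if $\alpha\ge2$ and $\gamma\ge1+q/\alpha$. Each point of this frontier is attained by SMD with a suitable mirror map.

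The lower bounds combine two rare events. A noisy example that should appear once appears about $L/\log L$ times. It then looks like signal, and the learner moves a distance $\sqrt{L/\log L}$ to fit it. Meanwhile, an example of probability about $L/T$, which penalizes that move, never appears. Each event has probability $e^{-O(L)}$, and their effects on the risk multiply.

### 1.1 Related Work

The closest works are [13] and [10]. Our upper bound uses their observation that the cumulative loss of the comparator confines the iterates, together with a standard online-to-batch inequality (see, e.g., [14]). Galli, Parletta and Paudice [4] recently proved the rate $B^2L/T$ for SGD on smooth convex losses under exact interpolation. Their main low-noise theorem tunes the step size to $\delta$ and to the distance to the optimum. Our results show that without such tuning, a comparator risk of order $1/T$ already rules out the interpolation rate.

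Carmon and Hinder [2] prove lower bounds on the price of not knowing the norm and the Lipschitz constant in the $1/\sqrt T$ regime. Lawrence et al. [7] show that the norm alone costs nothing in sample complexity when $\delta$ is given. Our construction combines two devices that appear separately in [2]: an asymmetric two-point test, in the tradition of [8, 1], and an unobserved rare example. The distinction between estimators that do and do not depend on $\delta$ was studied by Devroye et al. [3] for heavy-tailed mean estimation.

Shamir [11] and Mourtada et al. [9] establish limitations of proper linear regression, and clipping the predictions is a known way around such limitations [5, 6]. Our lower bounds also rely on properness. The selection rule in Section 5 is a form of Lepski's method [8].

## 2 Preliminaries

We mostly keep the notation of [10].

**Domain and norms.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The mirror map $\psi$ is differentiable and 1-strongly convex for a norm $\|\cdot\|$, with Bregman divergence $\mathbf D_\psi$. For a comparator $w_{\rm ref}\in\mathcal X$, let $D_0=\mathbf D_\psi(w_{\rm ref};w_0)$.

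**Loss functions.** The loss is $\ell(y,z)=\tilde\ell(\operatorname{sign}(y)z)$ or $\ell(y,z)=\tilde\ell(y-z)$, where $\tilde\ell:\mathbb R\to\mathbb R_{\ge0}$ is convex. Its *growth function* is
$$G(r)=\max\{\tilde\ell(-r),\tilde\ell(r)\},\qquad r\ge0 .$$
This function is convex and nondecreasing, and $\ell(y,z)\le G(1+|z|)$ for $|y|\le1$.

**Assumption 1.** The loss is $\rho$-self-bounding: all subgradients satisfy $\tilde\ell'(z)^2\le2\rho\tilde\ell(z)$.

Under this assumption $\sqrt{\tilde\ell}$ is Lipschitz. Hence $G(r)=O(r^2)$ for $r\ge1$, and $\ell$ is quadratically bounded in the sense of [13, 10]. Sections 4 and 5 also need the following.

**Assumption 2.** We have $\rho=1$ and $\inf\tilde\ell=0$, and some label $y_0\in[-1,1]$ satisfies $0<\ell(y_0,0)\le1$.

The conditions $\rho=1$ and $\ell(y_0,0)\le 1$ can be arranged by scaling the loss. If no label has $\ell(y_0,0)>0$, the zero predictor is always perfect. The squared, Huber, squared hinge and logistic losses satisfy both assumptions with $y_0=1$. Under Assumption 2, $G(1)>0$ and $\tilde\ell$ is convex and nonconstant, so $G(r)=\Omega(r)$ for $r\ge1$.

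**Data and risk.** The samples $(x_t,y_t)_{t\le T}$ are IID with $\|x_t\|_*\le1$ and $|y_t|\le1$. We write $\ell_t(w)=\ell(y_t,\langle w,x_t\rangle)$ and $\mathcal R(w)=\mathbb E\,\ell_1(w)$.

**Algorithm.** SMD picks $g_{t+1}\in\partial\ell_{t+1}(w_t)$ and sets
$$w_{t+1}=\arg\min_{w\in\mathcal X}\{\langle\eta g_{t+1},w\rangle+\mathbf D_\psi(w;w_t)\}.$$
Its output is $\bar w=\frac1T\sum_{t<T}w_t$. By convexity, $\mathcal R(\bar w)\le\frac1T\sum_{t<T}\mathcal R(w_t)$. SGD is the case $\psi=\frac12\|\cdot\|_2^2$.

**Lemma 1** ([10, Lemma 4]). *Under Assumption 1, if $\eta\le\frac1{2\rho}$, then for all $k\le T$,*
$$\mathbf D_\psi(w_{\rm ref};w_k)+\frac\eta2\sum_{t<k}\ell_{t+1}(w_t)\le D_0+\eta\sum_{t<k}\ell_{t+1}(w_{\rm ref}).$$

This follows by substituting $\|g_{t+1}\|_*^2\le2\rho\,\ell_{t+1}(w_t)$ into the standard mirror descent inequality. It is unaffected by the error discussed in Remark 4.

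**Other notations.** Throughout, $0<\delta\le\frac12$ and $L=\log\frac1\delta$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on the loss, unless stated otherwise. For $\lambda>0$, let $N(\lambda,L)$ be the unique $N\ge\lambda$ with $N\log(N/\lambda)=L$. It increases in both arguments, and Appendix A verifies that
$$N(\lambda,L)\le\lambda+L,\qquad N(\lambda,L)\le\lambda N(1,L)\ \text{ if }\lambda\ge1,\tag{1}$$
$$\frac L{\log L}\le N(\lambda,L)\le\frac{6L}{\log L}\quad\text{if } L\ge6\text{ and }1\le\lambda\le L^{2/3}.\tag{2}$$

## 3 Generalization bounds of SMD in the realizable case

### 3.1 A corrected upper bound

**Theorem 2.** *Suppose Assumption 1 holds and $\eta\le\frac1{2\rho}$. Suppose $T\mathcal R(w_{\rm ref})\le\lambda$ and $\ell_1(w_{\rm ref})\le C_3$ almost surely, where $\lambda,C_3>0$. Define*
$$S=3C_3N(\lambda/C_3,L),\qquad W=\{w\in\mathcal X:\mathbf D_\psi(w_{\rm ref};w)\le D_0+\eta S\},\qquad \bar r=\sup_{w\in W}\|w\|.$$
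*Then $\bar r\le\|w_{\rm ref}\|+\sqrt{2D_0+2\eta S}$. With probability at least $1-\delta$, for every $k\le T$,*
$$\sum_{t<k}\mathcal R(w_t)+\frac4\eta\mathbf D_\psi(w_{\rm ref};w_k)\le\frac{4D_0}\eta+4S+4L\,G(1+\bar r).$$

*Proof.* The bound on $\bar r$ follows from strong convexity. By Lemma 10 (Appendix A), $\sum_{t\le T}\ell_t(w_{\rm ref})\le S$ except with probability $\delta^3\le\delta/2$. On this event, Lemma 1 places every iterate in $W$.

The variables $\ell_{t+1}(w_t)\mathbf 1[w_t\in W]$ lie in $[0,G(1+\bar r)]$ and have conditional means $\mathcal R(w_t)\mathbf 1[w_t\in W]$. Apply Lemma 11 to them with failure probability $\delta/2$. On the intersection of the two events, for all $k$,
$$\sum_{t<k}\mathcal R(w_t)\le2\sum_{t<k}\ell_{t+1}(w_t)+2G(1+\bar r)\log\frac2\delta .$$
Lemma 1 and $\log\frac2\delta\le2L$ complete the proof. $\square$

### 3.2 A counterexample to the earlier bounds

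For the squared loss and constant $D_0,\eta,\lambda,C_3,\|w_{\rm ref}\|$, Theorem 2 has order $L^2/\log L$. Three points on the real line attain this order.

**Proposition 3.** *Let $n\ge2$ be an integer, let $m=n\log(2n)$, and let $T\ge2m+2$ be even. Take $\ell(y,z)=\frac12(y-z)^2$ and*
$$(x,y)=\begin{cases}(1/\sqrt n,\,1)&\text{with probability }1/T,\\(1,0)&\text{with probability }m/T,\\(0,0)&\text{otherwise.}\end{cases}$$
*With probability at least $e^{-3m-2}$, SGD on $\mathbb R$ with $w_0=1$ and $\eta=\frac12$ has $\sum_{t<T}\mathcal R(w_t)\ge mn/36$.*

*Proof.* Consider the event that exactly $n$ of the first $T/2$ samples equal $(1/\sqrt n,1)$ and all the other $T-n$ samples equal $(0,0)$. Its probability is at least
$$\binom{T/2}{n}T^{-n}\Big(1-\frac{m+1}T\Big)^T\ge(2n)^{-n}e^{-2(m+1)}=e^{-3m-2}.$$
A sample $(0,0)$ leaves $w$ unchanged. A sample $(1/\sqrt n,1)$ multiplies $\sqrt n-w$ by $1-\frac1{2n}$. Hence, for $t\ge T/2$, we have $w_t\ge(1-e^{-1/2})\sqrt n\ge\sqrt n/3$ and $\mathcal R(w_t)\ge\frac mT\cdot\frac n{18}$. Sum over $T/2\le t<T$. $\square$

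*Remark 4.* With $w_{\rm ref}=0$, this instance has $\rho=1$, $D_0=C_3=\frac12$ and $\mathcal R(w_{\rm ref})=\rho D_0/T$. It therefore meets the hypotheses of [10, Theorem 3] and of the realizable theorem in [13, Section 2]. At failure probability $e^{-3m-3}$, these bound $\sum_t\mathcal R(w_t)$ by $O(m^{3/2})$ and $O(m+\log T)$, respectively. For $T\asymp e^m$ and $n\to\infty$, both bounds are $o(mn)$. So both statements fail, already at failure probabilities of order $T^{-3}$.

The gap in [10] is the second inequality of its Lemma 1, quoted there from [13]. It bounds $|\ell_{x,y}(u)-\ell_{x,y}(v)|$ using a slope that depends on $\|u\|$ only. For the squared loss with $x=1$ and $y=u=0$, it reads $v^2/2\le|v|$, which fails for $|v|>2$.

## 4 Lower bounds for all proper learners

We now show that changing the algorithm does not help. From here on the norm is Euclidean, $d\ge3$, and Assumptions 1 and 2 hold.

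A *learner* $A$ is a possibly randomized map from $T$ samples to a vector $\hat w\in\mathbb R^d$. It may depend on $T$, $d$ and $\ell$. Let $\mathcal P(B,\lambda)$ be the set of distributions on $\{\|x\|\le1,|y|\le1\}$ for which some $u$ satisfies
$$\|u\|\le B,\qquad T\mathcal R(u)\le\lambda,\qquad \ell_1(u)\le1\text{ almost surely}.$$
We call such a $u$ a *witness*. Define
$$\mathrm{Err}_A(B,\lambda,\delta)=\min\big\{\varepsilon\in[0,\infty]:\ \Pr[T\mathcal R(\hat w)\le\varepsilon]\ge1-\delta\ \text{ for all }P\in\mathcal P(B,\lambda)\big\}.$$
For $K\ge1$, a learner is *$K$-adaptive* if $\mathrm{Err}_A(B,B^2,\frac12)\le KB^2$ for all $B\ge1$.

To treat regression and classification together, choose a sign $\xi$ such that $h(z)=\ell(y_0,\xi z)$ has infimum zero on $z\ge0$. Below, "the point $x$" means the sample $(\xi x,y_0)$, whose loss is $h(\langle w,x\rangle)$. Put
$$\beta(\epsilon)=\min\{z\ge0:h(z)\le\epsilon\},\quad\kappa=\tfrac12h(0),\quad a=\beta(\kappa)>0,\quad b_T=3\max\{1,\beta(1/T)\}.$$
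Convexity gives
$$h(z)\ge2\kappa\ \ (z\le0),\qquad h(z)\ge\kappa\ \ (z\le a),\qquad\max\{h(R),h(-R)\}\ge G(R-1)\ \ (R\ge1).\tag{3}$$
The threshold $b_T$ equals $3$ for the squared, Huber and squared hinge losses. It is at most $3\log T$ for the logistic loss when $T\ge3$.

**Theorem 5.** *(a) Unprojected SGD with $w_0=0$ and $\eta=\frac12$ is $K$-adaptive for a constant $K$ depending only on $\ell$. For $B\ge1$ and $L\ge\max\{6,B^3\}$,*
$$\mathrm{Err}_{\rm SGD}(B,B^2,\delta)\lesssim L\,G\big(10\sqrt{L/\log L}\big).$$

*(b) For every $K\ge1$ there are $c,C>0$, depending only on $K$ and $\ell$, with the following property. If $A$ is $K$-adaptive, $B\ge b_T$ and $Cb_T^3\le L\le T$, then*
$$\mathrm{Err}_A(B,B^2,\delta)\ge\mathrm{Err}_A(b_T,2,\delta)\ge\frac L8\,G\big(c\sqrt{L/\log L}\big).$$

The main step shows that a learner which fits a weak signal must also fit an unlikely burst of noise. For $r\ge r_0:=\max\{1,4/a\}$ and real $0<n\le T$, let $P_{r,n}$ put mass $n/T$ on the point $e_2/r$ and the remaining mass on $e_1$.

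**Lemma 6.** *Let $r\ge r_0$, $6\le L\le T$ and $0<\nu\le n\le T$, with $n\log(n/\nu)\le L/16$. Suppose that on $P_{r,n}$ a learner has $T\mathcal R(\hat w)<\kappa n$ with probability at least $\frac12$. Then there are signs $\tau,\sigma$ such that on*
$$P'=\Big(1-\frac L{8T}\Big)P_{r,\nu}+\frac L{8T}\cdot\Big(\text{unit mass at }\frac{\tau e_2+\sigma e_3}2\Big),$$
*it has $T\mathcal R(\hat w)\ge\frac L8G(ar/4)$ with probability greater than $\delta$.*

*Proof.* Let $R=ar/2\ge2$, and choose $\tau$ with $h(\tau R)\ge h(-\tau R)$. By convexity and (3),
$$h(\tau z)\ge h(\tau R)\ge G(R-1)\ge G(ar/4)\qquad\text{for all }z\ge R.\tag{4}$$

On $P_{r,n}$, the inequality $T\mathcal R(\hat w)<\kappa n$ implies $h(\hat w_2/r)<\kappa$, and so $\hat w_2>ar$ by (3). Hence, for some sign $\sigma$, the event
$$E=\{\hat w_2>ar,\ \tau\sigma\hat w_3\ge0\}$$
has probability at least $\frac14$ on $P_{r,n}$.

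We transfer $E$ to $P'$ in two steps. First, since $\nu\le n$, the point $e_1$ contributes a nonpositive term to the relative entropy, and
$$\mathrm{KL}\big(P_{r,n}^{\otimes T}\,\|\,P_{r,\nu}^{\otimes T}\big)\le n\log(n/\nu)\le L/16.$$
Including the learner's independent randomness does not change this divergence. By Lemma 12, $E$ has probability at least $e^{-L/4}/16$ on $P_{r,\nu}$.

Second, $P'\ge(1-\frac L{8T})P_{r,\nu}$ as measures, and $(1-\frac L{8T})^T\ge e^{-L/4}$. So on $P'$ the event $E$ has probability at least $e^{-L/2}/16$, which exceeds $e^{-L}$ for $L\ge6$.

On $E$, the inner product of $\hat w$ with the added point is $\tau z$, where $z=(\hat w_2+\tau\sigma\hat w_3)/2\ge R$. That point has mass $\frac L{8T}$, so (4) gives the claim. $\square$

*Proof of Theorem 5.* (a) Apply Theorem 2 with $C_3=1$ and $\lambda=B^2$, taking a witness as $w_{\rm ref}$. Write $N=N(B^2,L)\ge B^2$. Then $1+\bar r\le1+B+\sqrt{B^2+3N}\le4\sqrt N$, and therefore
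$$\mathrm{Err}_{\rm SGD}(B,B^2,\delta)\le16N+4L\,G(4\sqrt N).\tag{5}$$
For $\delta=\frac12$, (1) gives $N\le2B^2$, so the right side is $O(B^2)$. For $L\ge\max\{6,B^3\}$, use (2) and $G(1)>0$.

(b) Let $\beta_T=\beta(1/T)$ and $\beta_K=\beta(\frac\kappa{4K})>0$. Set
$$n=\frac L{16\log L},\qquad \nu=1,\qquad s=\sqrt{\frac{\kappa n}{2K}},\qquad r=\frac s{2\beta_K}.$$
Since $L/\log L\ge L^{2/3}/3$, a large enough $C$ ensures that $L\ge6$, $n\ge1$, $r\ge r_0$ and $s\ge\max\{2,2\beta_T\}$. We also have $n\le T$ and $n\log n\le L/16$.

On $P_{r,n}$, the vector $u=\beta_Te_1+\frac s2e_2$ has norm at most $s$ and loss at most $1$. Its risk satisfies
$$T\mathcal R(u)\le1+\frac{\kappa n}{4K}=1+\frac{s^2}2\le s^2.$$
Thus $P_{r,n}\in\mathcal P(s,s^2)$. By adaptivity, $T\mathcal R(\hat w)\le Ks^2<\kappa n$ with probability at least $\frac12$, so Lemma 6 applies.

On the resulting $P'$, the vector $u'=\beta_T(e_1+2\sigma e_3)$ has loss at most $1/T$ at $e_1$ and at the added point. It has loss $h(0)\le1$ at $e_2/r$, whose mass is at most $1/T$. Since $\|u'\|\le b_T$, we have $P'\in\mathcal P(b_T,2)$. Finally, $ar/4=c\sqrt{L/\log L}$ for a constant $c$ depending only on $K$ and $\ell$. $\square$

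Theorem 3 of [10] would imply $\mathrm{Err}_{\rm SGD}(B,B^2,\delta)\lesssim B^2L^{3/2}$. To see this, pad the witness with an unused coordinate so that $D_0=B^2$. We can now say which losses admit such a bound.

**Corollary 7.** *Suppose $\tilde\ell$ attains the value zero. The following are equivalent.*

*(i) There are a constant $C$ and, for each $T$, a learner with $\mathrm{Err}_A(B,B^2,\delta)\le CB^2L^{3/2}$ for all $B\ge1$ and $\delta\le\frac12$.*

*(ii) $G(r)=O(r\sqrt{\log r})$ as $r\to\infty$.*

*When they hold, SGD with $w_0=0$ and $\eta=\frac12$ is such a learner.*

The proof is in Appendix B.

## 5 Trade-offs between norm, noise and confidence

A learner can obtain better tails by giving up the median rate $B^2/T$. The possible trade-offs are governed by a single function, the learner's median error on noiseless data:
$$\varphi_A(r)=\mathrm{Err}_A(r,0,\tfrac12).$$

**Assumption 3.** The function $\tilde\ell$ attains zero, and $G(2r)=O(G(r))$ for $r\ge1$.

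For a nondecreasing $\varphi:[1,\infty)\to[0,\infty]$, let $\varphi^{-1}(v)=\sup\{r\ge1:\varphi(r)\le v\}$. We use the conventions $\sup\emptyset=0$ and $G(\infty)=\infty$. Put $c_0=\kappa/32$ and
$$F_\varphi(B,\lambda,\delta)=\varphi(B)+B^2+\lambda+L\,G\Big(B+\varphi^{-1}\big(c_0N(\lambda,L)\big)\Big).$$

**Theorem 8.** *Suppose Assumptions 1–3 hold. There is a constant $B_0\ge1$, depending only on $\ell$, for which the following statements hold for all $\lambda>0$.*

*(i) Let $d\ge T$. Every learner satisfies $\mathrm{Err}_A(B,\lambda,\delta)\gtrsim F_{\varphi_A}(B,\lambda,\delta)$ whenever $B\ge B_0$, $L\ge6$ and $B^2+\lambda+L+LG(B)\le T$.*

*(ii) For every nondecreasing $\varphi$, a single learner satisfies $\mathrm{Err}_A(B,\lambda,\delta)\lesssim F_\varphi(B,\lambda,\delta)$ for all $B\ge1$, $\lambda>0$ and $\delta\le\frac12$.*

*(iii) Suppose $\varphi$ is finite and continuous, $\varphi(1)\ge1$, and $\varphi(r)/r^2$ is nondecreasing. Extend it by $\varphi(r)=\varphi(1)r^2$ on $[0,1]$. Then the learner in (ii) can be taken to be unprojected SMD with*
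$$w_0=0,\qquad\eta=\frac{c_0}{14},\qquad\psi(w)=\int_0^{\|w\|}\frac{\varphi(s)}s\,ds.$$

Thus, on the range in (i), every learner is matched up to a constant by the learner in (ii) with $\varphi=\varphi_A$.

The full proof is in Appendix B. Part (i) applies Lemma 6 at every scale at which the learner fits noiseless data. Part (ii) selects among projected SGD runs by comparing their online losses. Part (iii) bounds the set $W$ of Theorem 2.

**Corollary 9.** *Suppose Assumptions 1–3 hold and $G(r)\asymp r^q$ for $r\ge1$, where $1\le q\le2$. Consider bounds on $\mathrm{Err}_A(B,B^2,\delta)$ that hold in every dimension.*

*(a) A learner that is given $B$, or is given $\delta$, can achieve $O(B^2+LB^q)$.*

*(b) The bound $O(B^\alpha L^\gamma)$ is achievable for all $B\ge1$ and $\delta\le\frac12$ at once, with a constant independent of $T$, if and only if $\alpha\ge2$ and $\gamma\ge1+q/\alpha$. SMD achieves it in these cases.*

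*(c) Let $\Pi_T$ be the infimum of the factors $\Pi$ for which one learner achieves $\Pi\cdot(B^2+LB^q)$ for all $B\ge1$ and $\log2\le L\le T$. For large $T$,*
$$\Pi_T\asymp(T/\log T)^{q/(q+2)}.$$
*This is attained by SGD with a step size of order $1/\Pi_T$.*

In this sense, not knowing one of the two parameters costs only a constant. Knowing neither costs $\sqrt{T/\log T}$ for the squared loss and $(T/\log T)^{1/3}$ for the Huber loss.

## 6 Conclusion

We corrected the realizable high probability bound for SMD and showed that its confidence dependence is set by the growth of the loss. In the range of Theorem 5, constant-step SGD is optimal among norm-adaptive proper learners.

Our lower bounds do not cover improper predictors, and we have not shown that Theorem 2 is tight for large $C_3$. Theorem 8 excludes the logistic loss, which does not attain zero. The inequality in Remark 4 is also used in the non-realizable proofs of [10], and we make no claim about those theorems.

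## References

[1] L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.

[2] Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.

[3] L. Devroye, M. Lerasle, G. Lugosi and R. I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 2016.

[4] L. Galli, D. A. Parletta and A. Paudice. Taming the tails of stochastic gradient descent in the interpolation regime. arXiv:2611.24562, 2026.

[5] D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.

[6] I. Kreisler, Y. Carmon and O. Hinder. Clipping the price of adaptivity at the tail. arXiv:2606.22669, 2026.

[7] J. Lawrence, A. Kalinsky, H. Bradfield, Y. Carmon and O. Hinder. The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336, 2025.

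[8] O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1990.

[9] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. Distribution-free robust linear regression. arXiv:2102.12919, 2021.

[10] T. D. Nguyen, A. Ene and H. L. Nguyen. On the generalization error of stochastic mirror descent for quadratically-bounded losses: an improved analysis. *NeurIPS*, 2023.

[11] O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR*, 2015.

[12] N. Srebro, K. Sridharan and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

[13] M. Telgarsky. Stochastic linear optimization never overfits with quadratically-bounded losses on general data. *COLT*, 2022. arXiv:2202.06915.

[14] T. Zhang. Data dependent concentration bounds for sequential prediction algorithms. *COLT*, 2005.

## A Concentration Inequalities

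The three lemmas below are standard. We include their short proofs.

**Lemma 10.** *Let $X_t\in[0,1]$ be independent with $\sum_t\mathbb EX_t\le\lambda$. Then $\Pr[\sum_tX_t>3N(\lambda,L)]\le\delta^3$.*

*Proof.* For $\theta\ge0$, we have $\mathbb E\exp(\theta\sum_tX_t)\le\exp(\lambda e^\theta)$. Take $e^\theta=3N/\lambda$. By Markov's inequality, the probability is at most $(\frac{e\lambda}{3N})^{3N}\le(\lambda/N)^{3N}=e^{-3L}$. $\square$

**Lemma 11.** *Let $X_t\in[0,H]$ be adapted to $(\mathcal F_t)$, and let $\mu_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. With probability at least $1-\epsilon$, for all $k$,*
$$\sum_{t\le k}\mu_t\le2\sum_{t\le k}X_t+2H\log\frac1\epsilon.$$

*Proof.* We may assume $H>0$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_t/H}\mid\mathcal F_{t-1}]\le e^{-\mu_t/(2H)}$. So $\exp\big(\sum_{t\le k}(\mu_t-2X_t)/(2H)\big)$ is a nonnegative supermartingale. Apply Ville's inequality. $\square$

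**Lemma 12.** *If $P(E)\ge\frac14$, then $Q(E)\ge\frac1{16}e^{-4\mathrm{KL}(P\|Q)}$.*

*Proof.* By data processing, and because binary entropy is at most $\log2$, we have $\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2$. Rearrange. $\square$

*Proof of (1) and (2).* The first bound follows from $N\log(N/\lambda)\ge N-\lambda$. The second follows from $N(\lambda,L)=\lambda N(1,L/\lambda)$.

For (2), the value $v=L/\log L$ satisfies $v\log(v/\lambda)\le L$, which gives the lower bound. The value $v=6L/\log L$ satisfies $v/\lambda\ge L^{1/6}$, because $\log L\le6L^{1/6}$. Hence $v\log(v/\lambda)\ge L$, which gives the upper bound. $\square$

## B Missing Proofs

*Proof of Corollary 7.* Assume (i). The learners are then $\max\{1,C\}$-adaptive, and $b_T$ is bounded because $\tilde\ell$ attains zero. Theorem 5(b) with $T=\lceil L\rceil$ gives $G(c\sqrt{L/\log L})=O(\sqrt L)$ for all large $L$. Substituting $r=c\sqrt{L/\log L}$ yields (ii).

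Assume (ii), and let $N_1=N(1,L)$. Then $N_1\log N_1=L$ and $N_1\lesssim L$. By (1), $N=N(B^2,L)\le B^2N_1$, so
$$G(4\sqrt N)\lesssim B\sqrt{N_1\log(4B)+N_1\log N_1}\lesssim B^2\sqrt L.$$
Now (5) gives (i) for SGD. $\square$

*Proof of Theorem 8(i).* Let $b=\beta(0)>0$ and $B_0=\max\{1,6b,2br_0\}$. Abbreviate $\mathrm{Err}=\mathrm{Err}_A(B,\lambda,\delta)$, $\varphi=\varphi_A$ and $N=N(\lambda,L)$. We bound $\mathrm{Err}$ below by each part of $F_\varphi$.

**The terms $\varphi(B)$ and $\lambda$.** Monotonicity gives $\mathrm{Err}\ge\varphi(B)$. Next, put mass $\lambda/T$ on the point $0$ and the rest on $e_1$. The vector $be_1$ is a witness, and every predictor has $T\mathcal R\ge2\kappa\lambda$.

**The term $B^2$.** Let $k=\lfloor\min\{B^2/b^2,T\}\rfloor-1$, so that $k\gtrsim B^2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_k$. Put mass $\frac1{2T}$ on each point $\sigma_ie_{i+1}$ and the rest on $e_1$. The vector $b(e_1+\sum_i\sigma_ie_{i+1})$ has norm at most $B$ and zero risk.

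Let $Y$ count the indices $i$ with $\sigma_i\hat w_{i+1}\le0$. The $i$th point is absent from the sample with probability at least $\frac12$. Conditionally on its absence, $\sigma_i$ is uniform and independent of $\hat w$. Hence $\mathbb EY\ge k/4$. Since $Y\le k$, we obtain $\Pr[Y\ge k/8]\ge\frac18>\delta$, and the same holds for some fixed choice of signs. By (3), $T\mathcal R(\hat w)\ge\kappa Y$. Therefore $\mathrm{Err}\ge\kappa k/8$.

**The term $LG(B)$.** Take $r=B/(2b)$ and $n=\nu=T$. The witness $\frac B2e_2$ shows that $P_{r,T}\in\mathcal P(B,0)$. If the learner fails the hypothesis of Lemma 6, then $\mathrm{Err}\ge\kappa T\ge\kappa LG(B)$.

Otherwise, consider the distribution $P'$ given by that lemma. The vector
$$\tfrac B2e_2+\sigma\big(2b-\tau\tfrac B2\big)e_3$$
has inner product $b$ with both points of its support. Its norm is at most $B$, because $B\ge6b$. So $P'\in\mathcal P(B,0)$, and
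$$\mathrm{Err}\ge\frac L8G\Big(\frac{aB}{8b}\Big)\gtrsim LG(B)$$
by Assumption 3.

**The remaining term.** Take any $s\ge B$ with $\varphi(s)\le c_0N$. Set $r=s/(2b)$, $n=N/16$ and $\nu=\min\{n,\lambda\}$. Then $n\le T$ by (1), and
$$n\log\frac n\nu\le\frac N{16}\log\frac N\lambda=\frac L{16}.$$
The witness $be_1+\frac s2e_2$ shows that $P_{r,n}\in\mathcal P(s,0)$. Since $\varphi(s)\le c_0N<\kappa n$, Lemma 6 applies. The witness $b(e_1+2\sigma e_3)$ has $T\mathcal R\le\nu h(0)\le\lambda$ on $P'$, so $P'\in\mathcal P(B,\lambda)$. Hence
$$\mathrm{Err}\ge\frac L8G\Big(\frac{as}{8b}\Big)\gtrsim LG(s).$$

Taking the supremum over $s$ and including the previous case gives $\mathrm{Err}\gtrsim LG(\max\{B,\varphi^{-1}(c_0N)\})$. By Assumption 3, the maximum can be replaced by the sum. $\square$

*Proof of Theorem 8(ii).* For each $j\ge1$, run SGD on the ball of radius $2^j$ with $w_0=0$ and $\eta=\frac12$. All runs use the same samples. Denote the iterates by $w_t^j$, and define
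$$A_j=\sum_{t<T}\ell_{t+1}(w_t^j),\qquad\theta_j=\frac6{c_0}\varphi(2^{j-1})+2\cdot4^j.$$
Let $\hat\jmath$ be the smallest $j$ such that $A_j\le A_k+\theta_k$ for all $k>j$. The learner outputs the average iterate of run $\hat\jmath$.

Lemma 1 with comparator $0$ gives $A_j\le2TG(1)$. So $\hat\jmath$ exists, and only $O(\log T)$ runs are needed. The rule does not use $B$, $\lambda$ or $\delta$.

Fix $P\in\mathcal P(B,\lambda)$ with witness $u$, and write $N=N(\lambda,L)$. Define $j_*$ by $2^{j_*-1}\le B<2^{j_*}$. Let $J$ be the smallest $j\ge j_*$ with $\theta_{j+1}\ge2B^2+6N$. This index is deterministic. If $J>j_*$, then $\theta_J<2B^2+6N$, which forces $\varphi(2^{J-1})<c_0N$. Whether or not $J>j_*$, we therefore have
$$2^J\le2\big(B+\varphi^{-1}(c_0N)\big).\tag{6}$$

By Lemma 10, $\sum_t\ell_t(u)\le3N$ with probability at least $1-\delta/2$. On this event, Lemma 1 gives $A_j\le2B^2+6N$ for every $j\ge j_*$. The thresholds $\theta_k$ are nondecreasing, so $J$ passes the selection test and $\hat\jmath\le J$. If $\hat\jmath<j_*$, the test gives $A_{\hat\jmath}\le A_{j_*}+\theta_{j_*}$. In all cases,
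$$A_{\hat\jmath}\lesssim\varphi(B)+B^2+N.\tag{7}$$

The losses of run $j$ are at most $H_j=G(1+2^j)$. For each $j\le J$, apply Lemma 11 with $\epsilon=\delta\,2^{j-J-2}$. With probability at least $1-\delta/2$, simultaneously for all $j\le J$,
$$\sum_{t<T}\mathcal R(w_t^j)\le2A_j+2(J-j+3)H_jL.$$
Convexity of $G$ gives $H_j\le G(0)+2^{j-J+1}H_J$. Since $G$ grows at least linearly,
$$(J-j+3)H_j\le(J+2)G(0)+6H_J\lesssim H_J.$$
Taking $j=\hat\jmath$ and using (7), we find that the output satisfies
$$T\mathcal R(\hat w)\lesssim\varphi(B)+B^2+N+LH_J.$$
The claim follows from (6), Assumption 3, $N\le\lambda+L$ and $G(1)>0$. $\square$

*Proof of Theorem 8(iii).* The function $s\mapsto s(\varphi(s)/s^2-1)$ is nonnegative and nondecreasing. Hence $\psi-\frac12\|\cdot\|^2$ is convex, and $\psi$ is 1-strongly convex. Moreover,
$$0\le\psi(w)\le\tfrac12\varphi(\|w\|),\qquad\nabla\psi(w)=\frac{\varphi(\|w\|)}{\|w\|^2}\,w,\qquad\nabla\psi(0)=0.$$

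Apply Theorem 2 with a witness $u$ and $C_3=1$, so that $S=3N$ for $N=N(\lambda,L)$. Suppose $w\in W$ has norm $r\ge4B$. Then
$$\mathbf D_\psi(u;w)\ge-\frac{\varphi(r)}2+\varphi(r)\Big(1-\frac Br\Big)\ge\frac{\varphi(r)}4,\qquad D_0\le\frac{\varphi(B)}2\le\frac{\varphi(r)}{32}.$$
The definition of $W$ gives $\frac7{32}\varphi(r)\le3\eta N$, so $\varphi(r)\le14\eta N=c_0N$. Therefore $\bar r\le4B+\varphi^{-1}(c_0N)$.

Substitute this and $D_0\le\varphi(B)/2$ into Theorem 2. The claim follows from (1) and Assumption 3. $\square$

*Proof of Corollary 9.* Write $N=N(B^2,L)\le B^2+L$.

(a) If $B$ is given, use Theorem 8(ii) with $\varphi=0$ on $[1,B]$ and $\varphi=\infty$ beyond. If $\delta$ is given, use $\varphi(r)=L+r^2$. In both cases $\varphi^{-1}(c_0N)\le B$ and $\varphi(B)\le B^2+L$.

(b) For $\alpha\ge2$, use Theorem 8(iii) with $\varphi(r)=r^\alpha$. Then $\varphi^{-1}(c_0N)\lesssim BL^{1/\alpha}$, so $F_\varphi\lesssim B^\alpha L^{1+q/\alpha}$.

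Conversely, suppose the bound holds. Apply Theorem 8(i), always taking $T$ and $d$ large enough. The term $B^2$, with $L=6$ and $B\to\infty$, forces $\alpha\ge2$. The assumed bound also gives $\varphi_A(r)=O(r^\alpha)$. With $B=B_0$ and $L\to\infty$, (2) then yields
$$L^\gamma=\Omega\big(L\,(L/\log L)^{q/\alpha}\big).$$
Hence $\gamma\ge1+q/\alpha$.

(c) Put $M=T/\log T$. A learner with factor $\Pi$ has $\varphi_A(r)\le2\Pi r^2$, and so
$$B_0+\varphi_A^{-1}(c_0N)\ge\sqrt{c_0N/(2\Pi)}.$$
Apply Theorem 8(i) with $B=B_0$ and $L=c'T$, for a small constant $c'>0$. By (2), $N\asymp M$. We obtain $\Pi\gtrsim(M/\Pi)^{q/2}$, that is, $\Pi\gtrsim M^{q/(q+2)}$.

For the upper bound, take $\Pi=M^{q/(q+2)}$ and $\varphi(r)=\Pi r^2$ in Theorem 8(iii). This is SGD with step size $c_0/(14\Pi)$. For $L\le T$, (1) and (2) give $N\le6B^2M$. Therefore
$$F_\varphi\lesssim\Pi B^2+LB^q\big(1+(M/\Pi)^{q/2}\big)\lesssim\Pi\,(B^2+LB^q).\qquad\square$$
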